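\documentclass[twocolumn,pre,amsmath,amssymb,nofootinbib]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Exact closure of dynamic message-passing equations:\\ a dichotomy for pairwise models on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For the SIR epidemic on a tree, dynamic message passing reduces to a few ordinary differential equations per edge. For other models, even unidirectional ones, the known exact equations carry several time indices. We determine when this memory can be removed, for every continuous-time model with finitely many states and with spontaneous or pairwise reactions whose rates vary independently in space and time. The answer is read from a finite graph built from the reactions. If this graph has no directed cycle, the marginals on $N$-node trees of bounded degree obey a local polynomial system of $O(N)$ differential equations. If it has one, there are trees of bounded degree on which every exact smooth system needs $2^{\Omega(N)}$ variables. Unidirectionality is neither necessary nor sufficient for the first alternative. For rumor spreading, we show that the obstruction survives at constant and uniform rates. On random regular graphs of degree at least three, if spreaders and stiflers stifle at different rates, then for almost all transmission rates and initial densities the limiting density of ignorants satisfies no algebraic differential equation. If the two rates are equal, a finite closure exists.
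\end{abstract}

\maketitle

\section{Introduction}

A stochastic process on a network of $N$ nodes, each with $K$ states, is governed by a master equation with $K^N$ unknowns. Much of the theory of spreading processes is an effort to replace it by a small closed system of ordinary differential equations (ODEs). In a few cases this can be done exactly. The best known is the susceptible-infected-recovered (SIR) model, on trees and on sparse random graphs \cite{Volz,Miller,KN,Sharkey}, where the reduction remains valid for time-dependent rates \cite{CR}. For most other models one relies on approximate closures of increasing size \cite{Gleeson,MD}, without knowing whether an exact one has been overlooked.

Lokhov, M\'ezard and Zdeborov\'a \cite{LMZ} gave a systematic way to find exact equations when the dynamics is unidirectional, meaning that no node returns to a state it has left. Their dynamic message-passing (DMP) equations come in two forms. For the SIR model, a few numbers per edge are updated from their present values, at a cost linear in the duration $t$. For the rumor spreading model, which also has three states, the messages are indexed by several past times and the cost is $t^3$. They attributed this growth to retro-action between neighbors, and asked whether it can be reduced. The question of which models admit exact ODEs is also raised in Ref.~\cite{CR}. Necessary and sufficient conditions are known for one prescribed ansatz, the pair closure of the SIR model \cite{KKR}. A finite system for processes with an acyclic structure of single-node transitions is announced in Ref.~\cite{CDR}. The difficulty on the negative side is that the failure of one ansatz says nothing about a better choice of variables.

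We decide here which models admit equations without memory. Theorem~\ref{th:main} covers all finite-state models with spontaneous and pairwise reactions in continuous time, unidirectional or not, when the rates may vary independently in space and time. To each model we attach a finite \emph{retro-action graph}. If it has no directed cycle, we construct local DMP equations with a bounded number of variables per node on all trees of bounded degree. If it has a cycle, every exact smooth system needs exponentially many variables on some such trees. No model lies in between.

One could hope that memory is needed only because the rates vary. Theorem~\ref{th:rumor} rules this out for rumor spreading, including the model of Ref.~\cite{LMZ}. With constant and uniform rates on a random regular graph, and for almost all parameters, the limiting density of ignorants satisfies no algebraic differential equation of any order. The classical Maki--Thompson model \cite{MT} escapes because two of its rates coincide. The transitions of these models are acyclic, so acyclicity alone cannot yield an exact finite system with rational right-hand sides. A statement of the kind announced in Ref.~\cite{CDR} must therefore involve further restrictions.

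Several ideas come from earlier work. The construction extends the shielding property of nodes that have not changed state, which is familiar from random sequential adsorption \cite{Evans} and from the SIR model \cite{Sharkey}. The exponential bound uses the Lie rank of nonlinear realization theory \cite{HK,Fliess}. The result at constant rates uses a version of Ostrowski's theorem on Dirichlet series \cite{Ostrowski}. Testing solvability on a formal expansion is in the spirit of Ref.~\cite{GE}, and the passage between formal and transcendental parameters is also used in recent work on the Ising model \cite{LLQS}.

Section~\ref{sec:models} defines the models and states the dichotomy. Sections~\ref{sec:closed} and \ref{sec:open} prove its two halves, and Sec.~\ref{sec:rumor} treats rumor spreading. The longer derivations are in the appendices.

\section{Models with pairwise interactions}
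\label{sec:models}

Each node $i$ of a tree carries a state $\sigma_i$ from a set of size $K$. A \emph{model} is a finite list of reactions of two kinds,
\begin{align}
&a(i)\to b(i),\\
&a(i)+c(j)\to b(i)+c(j),
\end{align}
where $a\neq b$ and $j$ is a neighbor of $i$. We call them spontaneous and contact reactions, and write $a_f,b_f,c_f$ for the three states of a contact reaction $f$. Each reaction has its own non-negative rate on each node or directed edge, and these rates may depend on time. Initial states are independent.

Fix a tree and an initial condition, and let $\mathbf r$ be the vector of all rates. A \emph{closure of dimension $D$} is a system
\begin{equation}
\dot x=F(x,\mathbf r(t)),\qquad x(0)=x_0,
\label{eq:closure}
\end{equation}
on an open subset of $\mathbb R^D$, together with functions $h_{ia}$ such that
\begin{equation}
\mathbb P(\sigma_i(t)=a)=h_{ia}(x(t))
\end{equation}
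for every piecewise constant $\mathbf r(t)$. We require only that $F$ and $h_{ia}$ be smooth in $x$. The variables need not be local or have a probabilistic meaning. The master equation gives a closure of dimension $K^N$.

Write $a\preceq b$ if $b$ can be reached from $a$ by zero or more transitions of either kind. A state is \emph{enterable} if some transition ends in it. Two states $u,v$, possibly equal, \emph{interact} if $\{u,v\}=\{a_f,c_f\}$ for some contact reaction $f$.

A \emph{link} is a triple $(f,u,v)$, where $f$ is a contact reaction, $a_f$ is enterable, $u\preceq a_f$, $v\preceq a_f$, and either $u\preceq v$ or $v\preceq u$. The \emph{retro-action graph} has the links as vertices. It has an arrow from $(f',u',v')$ to $(f,u,v)$ when
\begin{equation}
a_{f'}\preceq c_f\quad\text{and}\quad v'\text{ interacts with }u.
\label{eq:arrow}
\end{equation}
The first condition lets a future influence pass from one node to the next. The second lets the same two nodes have interacted in the past.

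\begin{theorem}
\label{th:main}
Fix a model.

(a) Suppose that its retro-action graph has no directed cycle. Then every $N$-node tree of degree at most $\Delta$ has a closure of dimension at most $CN$, where $C$ depends only on the model and on $\Delta$. The equations are polynomial and local, and the initial condition enters only through $x_0$.

(b) Suppose that it has a directed cycle, possibly a loop. Then for every $n\geq1$ there is a tree with $(3n+2)(K+1)$ nodes and degree at most $K+4$, with a deterministic initial condition, on which every closure has dimension at least $2^n$. This holds even if only one specified marginal has to be reproduced, on an arbitrarily short time interval.
\end{theorem}

The criterion is easy to apply.
\begin{itemize}
\item In the SIR and SEIR models, and in the generalized SI model of Ref.~\cite{LMZ}, contact reactions act only on $S$, which is not enterable. There are no links, so (a) applies.
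\item Consider $S_1\to\dots\to S_M\to I\to R$, with the first $M$ steps induced by an infected neighbor. The states $S_m$ do not interact with each other, so there are no arrows. Thus (a) applies for any $M$. It still applies if we add spontaneous returns $S_m\to S_1$, which destroy unidirectionality.
\item The rumor model of Ref.~\cite{LMZ} has the reactions $S+I\to I+I$ and $f\colon I+I\to R+I$. The link $(f,I,I)$ carries a loop, so (b) applies. This remains true if $S\to I$ is made spontaneous, leaving a unidirectional model with a single contact reaction.
\item In the SIS and SIRS models, with $f$ the infection, $(f,S,I)$ carries a loop, so (b) applies.
\end{itemize}

\section{Models without retro-action cycles}
\label{sec:closed}

We prove Theorem~\ref{th:main}(a) by constructing the equations.

\subsection{Dynamic variables}

The \emph{label} of node $i$ at time $t$ is the pair $(a_i,H_i)$, formed by its current state and the set of states it has visited so far. We consider only labels produced by some sequence of transitions. Any two states of $H_i$ are then comparable under $\preceq$, and all of them precede $a_i$. The label is \emph{still} if $H_i=\{a_i\}$, that is, if the node has never jumped.

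A \emph{cluster} $\cC$ is a connected set of nodes with prescribed labels, in which each boundary edge $(i,j)$, with $i$ inside and $j$ outside, has one of three types.
\begin{itemize}
\item \emph{Open}: the branch behind $j$ is kept.
\item \emph{Cut}: the branch is removed.
\item \emph{Pinned to $c$}: the branch is replaced by a node held in state $c$, which acts on $i$ at the usual rates. Each history is weighted by $\exp(-\int_0^t\varrho)$, where $\varrho$ is the total rate at which $i$, in its current state, would make $j$ leave $c$.
\end{itemize}
Let $x_\cC(t)$ be the weighted probability, in this modified process, that the labels at time $t$ are the prescribed ones. Marginals are sums of such variables over single-node clusters with open edges. In the SIR model, an infected node with one edge pinned to $S$ gives, after summing over $H_i$, the message $\phi^{i\to j}$ of Ref.~\cite{LMZ}.

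\textbf{Property 1.} The derivative $\dot x_\cC$ is a linear combination of cluster variables, with coefficients linear in the current rates. Only two kinds of clusters occur.
\begin{enumerate}
\item[(i)] The cluster $\cC$ itself, or $\cC$ with one label replaced by a label that precedes it by one transition.
\item[(ii)] A cluster of kind (i) enlarged by a node $j$ across an open edge $(i,j)$. Here $a_i=a_f$ and $a_j=c_f$ for some contact reaction $f$, and the other edges of $j$ are open.
\end{enumerate}
This is the master equation for the labels. Kind (ii) accounts for the jumps induced across open edges.

Call an edge $(i,j)$ inside a cluster \emph{loose} if no state of $H_i$ interacts with a state of $H_j$, or if one of the two labels is still.

\textbf{Property 2.} If $(i,j)$ is loose, then
\begin{equation}
x_\cC=x_{\cC_i}\,x_{\cC_j},
\label{eq:split}
\end{equation}
where $\cC_i$ and $\cC_j$ are the parts of $\cC$ on the two sides of the edge. In the first case the edge is cut in both parts. In the second, with $i$ still, it is cut in $\cC_i$ and pinned to $a_i$ in $\cC_j$.

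To see this, write the density of a history as the product of the initial probabilities, the rates at the jump times and the survival factors. In the first case all rates across the edge vanish on the histories considered, so the density factorizes. In the second, $j$ sees the constant state $a_i$. Since $i$ never jumps, the only effect of $j$ on the density of $i$ is a survival factor, which is the pinning weight. The density again factorizes, and summing over histories gives \eqref{eq:split}.

\subsection{Closing the equations}

Call a cluster \emph{admissible} if it can be rooted, and each non-root node $j$ can be assigned a contact reaction $f_j$, so that the following holds. With $p$ the parent of $j$,
\begin{equation}
a_p\preceq a_{f_j},\qquad a_j\preceq c_{f_j},\qquad a_{f_j}\preceq c_{f_p},
\label{eq:adm}
\end{equation}
the last condition being omitted when $p$ is the root.

Single nodes are admissible. Replacing a label by a preceding one preserves \eqref{eq:adm}. So does an enlargement of kind (ii), with $f_j=f$, because $a_f=a_i\preceq c_{f_i}$ when $i$ is not the root. Both parts of a split admissible cluster are admissible, each being rooted at its top node.

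Take as unknowns the variables of the admissible clusters with no loose edge. By Properties 1 and 2 they satisfy a closed polynomial system. It remains to bound the size of these clusters.

Let $i_0,\dots,i_n$ be a descending path in one of them. No edge is loose, so we can choose interacting states $u_m\in H_{i_m}$ and $v_{m+1}\in H_{i_{m+1}}$ for $0\leq m<n$. For $1\leq m<n$, the triple
\begin{equation}
\mathcal L_m=(f_{i_{m+1}},u_m,v_m)
\end{equation}
is a link. Indeed, $u_m$ and $v_m$ are comparable and precede $a_{i_m}\preceq a_{f_{i_{m+1}}}$. The last state is enterable because $i_m$ has jumped. By \eqref{eq:adm}, there is an arrow from $\mathcal L_{m+1}$ to $\mathcal L_m$.

If the retro-action graph has no cycle, these links are distinct, so $n-1$ is at most the number of links. The clusters therefore have bounded depth. At bounded degree each node belongs to boundedly many of them, and each equation involves only nearby clusters. This proves (a).

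On a graph with loops, the same equations can be run on the universal covering tree, as is usual for DMP. On a regular tree with uniform data only finitely many of the variables are distinct, so the densities solve a finite polynomial system.

\section{Models with a retro-action cycle}
\label{sec:open}

We prove Theorem~\ref{th:main}(b). The idea is that the rates can write exponentially many independent correlations into the state, and can later read each of them at one node.

\subsection{A bound on the dimension}

Let $L$ range over the generators of the individual reactions, each on one node or edge and at unit rate, acting on probability vectors. Let $\ket{o}$ be the initial state, and let $\bra g$ be the indicator defining a marginal that a closure reproduces through a function $h$. Let $X_L$ be the vector field \eqref{eq:closure} with only the reaction $L$ switched on.

Switch on $L_1,\dots,L_k$ in turn, for times $t_1,\dots,t_k$, and differentiate once in each time at zero. This gives
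\begin{equation}
\bra gL_k\cdots L_1\ket o=(X_{L_1}\cdots X_{L_k}h)(x_0).
\end{equation}
Now let $Z$ be a linear combination of iterated commutators of generators, and let $W$ be a product of generators. Commutators of vector fields are vector fields. Hence
\begin{equation}
\bra gWZ\ket o=v_Z\cdot\nabla h_W(x_0),
\label{eq:rank}
\end{equation}
with $v_Z\in\mathbb R^D$ depending only on $Z$, and $h_W$ only on $W$. Any matrix of such numbers has rank at most $D$ \cite{HK,Fliess}.

\subsection{The tree}

Following the cycle, assign links $(f_j,u_j,v_j)$ to the nodes $j=0,\dots,n+1$ of a path rooted at $0$, with an arrow from the link of $j+1$ to that of $j$. Give each node $j=1,\dots,n$ two more children $j'$ and $j''$, which carry the same link as $j+1$.

Attach to each of these $3n+2$ nodes $K$ leaves, one in each state, and keep all rates acting on the leaves at zero. The leaves never change, and we omit them from the notation. They make every transition $a\to b$ available at every node as a one-node generator
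\begin{equation}
J_{ab}=(\ket b-\ket a)\bra a .
\end{equation}
A contact reaction $f$ across an edge has generator $J_{a_fb_f}\otimes\ket{c_f}\bra{c_f}$.

By \eqref{eq:arrow}, the edge between a node $i$ and its parent $p$ carries a generator $\pm V_i\otimes U_p$, where
\begin{equation}
U_p=\ket\psi\bra{u_p},\qquad V_i=\ket{\psi'}\bra{v_i}
\label{eq:UV}
\end{equation}
are rank-one idempotents. We use the same reaction for the three children of a node, so that $U_p$ does not depend on the child.

Let $\mathfrak g$ be the Lie algebra generated by the one-node generators. Let $\mathcal U_i$ and $\mathcal V_i$ be the smallest spaces that contain $U_i$ and $V_i$, respectively, and are stable under commutation with $\mathfrak g$. Commuting with one-node generators shows that every operator in $\mathcal V_i\otimes\mathcal U_p$ is allowed as a $Z$ in \eqref{eq:rank}.

Put $\Lambda_i=\{a:a\preceq a_{f_i}\}$. Call an operator $T$ at node $i$ \emph{visible} if $\bra{w}T\ket{w'}\neq0$ for some distinct $w,w'\in\Lambda_i$. The following is proved in Appendix~\ref{app:node}.

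\begin{lemma}
\label{lem:node}
Each of the spaces $\mathcal U_i$, $\mathcal V_i$ contains a visible operator. At a node that has both a parent and a child, there are $U_i'\in\mathcal U_i$ and $V_i'\in\mathcal V_i$ such that $U_i'^2=U_i'$ and $[U_i',V_i']$ is visible.
\end{lemma}

Choose such a pair at the nodes $1,\dots,n$, and put $Z_i=[U_i',V_i']$. At the root choose a visible $Z_0=U_0'\in\mathcal U_0$. At each childless node choose a visible $Z_i=V_i'\in\mathcal V_i$. Pick distinct $o_i,w_i\in\Lambda_i$ with $\bra{w_i}Z_i\ket{o_i}\neq0$, and start node $i$ in state $o_i$.

\subsection{Writing and reading correlations}

For $E\subseteq\{1,\dots,n\}$, let $C_E$ consist of the path and the nodes $j',j''$ with $j\in E$. Start from $V_1'\otimes U_0'$. Take successive commutators with $V_i'\otimes U_p'$ over the other edges of $C_E$, in order of depth. Each step adds the factor $V_i'$ at a new node and applies $\operatorname{ad}U_p'=[U_p',\,\cdot\,]$ at its parent. A node $1,\dots,n$ has one or three children in $C_E$, and $(\operatorname{ad}U')^3=\operatorname{ad}U'$ for an idempotent $U'$. The result is therefore
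\begin{equation}
Z_E=\bigotimes_{i\in C_E}Z_i .
\end{equation}

Let $\bra g$ be the indicator of $\sigma_0=a_{f_0}$. We have $\bra bJ_{ab}=\bra a$, so one-node generators can replace the state in an indicator by any state preceding it. Also, with $\bra{\mathbf 1}=\sum_a\bra a$,
\begin{equation}
\big(\bra{a_f}\otimes\bra{\mathbf 1}\big)\big(J_{a_fb_f}\otimes\ket{c_f}\bra{c_f}\big)=-\bra{a_f}\otimes\bra{c_f}.
\end{equation}
An indicator of $a_{f_p}$ at a node $p$ can thus be extended by an indicator of $c_{f_p}$ at a child $i$. By \eqref{eq:arrow}, the latter can be changed to $a_{f_i}$, and the procedure continues down the tree. At the end we change each $a_{f_i}$ to $w_i$. This gives a product $W_E$ of generators such that $\pm\bra gW_E$ is the indicator that $\sigma_i=w_i$ for all $i\in C_E$.

Consider the matrix $\bra gW_{E'}Z_E\ket o$. Its entry vanishes unless $E'\subseteq E$, because a node of $C_{E'}\setminus C_E$ contributes the factor $\langle w_i|o_i\rangle=0$. Its diagonal entries are $\pm\prod_{i\in C_E}\bra{w_i}Z_i\ket{o_i}\neq0$. It has rank $2^n$, and \eqref{eq:rank} proves (b).

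\section{Rumor spreading at constant rates}
\label{sec:rumor}

We now take all rates constant and uniform. Nodes are ignorant ($S$), spreaders ($I$) or stiflers ($R$), and
\begin{align}
&S(i)+I(j)\xrightarrow{\lambda}I(i)+I(j),\notag\\
&I(i)+I(j)\xrightarrow{\alpha}R(i)+I(j),\notag\\
&I(i)+R(j)\xrightarrow{\beta}R(i)+R(j),\notag\\
&I(i)\xrightarrow{\mu}R(i),
\end{align}
with $\lambda>0$ and $\alpha,\beta,\mu\geq0$. The continuous-time version of the model of Ref.~\cite{LMZ} has $\beta=\mu=0$. The Maki--Thompson model has $\alpha=\beta$ and $\mu=0$. Initially each node is independently ignorant with probability $s$, a spreader with probability $\rho$, and a stifler otherwise.

The network is a configuration model whose degree law has generating function $G_0$. We assume that this law has an exponential tail and gives positive probability to some degree at least two. Put $G=G_0'/G_0'(1)$. As $N\to\infty$, the fraction of ignorants converges to the probability $S(t)$ that the root of the corresponding Galton--Watson tree is ignorant \cite{GR}.

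\subsection{Two-time equations}

We specialize the dynamic cavity method of Ref.~\cite{LMZ}. Consider a branch with top node $k$, whose parent is held ignorant before time $\tau$ and is held a spreader on $[\tau,t]$. Weight each history by the probability that $k$ does not act on its parent,
\begin{equation}
\exp\Big[-\lambda\int_0^\tau\!\mathbf 1_{\sigma_k=I}-\int_\tau^t\!\big(\alpha\mathbf 1_{\sigma_k=I}+\beta\mathbf 1_{\sigma_k=R}\big)\Big].
\end{equation}
We define four weighted expectations, averaged also over the branch.
\begin{itemize}
\item $A(\tau,t)$ is the total weight, and $\theta(t)=A(t,t)$.
\item $B(\tau,t)$ is $\lambda$ times the weight of $\{\sigma_k(\tau)=I\}$.
\item $P(\tau,t)$ is the weight of the event that $k$ is a spreader at time $t$ and was already one at time $\tau$.
\item $Q(\tau,t)$ is the weight of the event that $k$ is a spreader at time $t$ and was informed after $\tau$.
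\end{itemize}

Given the trajectory of $k$, its sub-branches contribute independent factors. If $k$ is informed at time $t'$ and remains a spreader until $t$, they contribute $G'(A)B$ when a child informs it, and $G(A)$ otherwise. Both are evaluated at $(t',t)$. Summing over $t'$ gives
\begin{align}
P={}&e^{-2\alpha(t-\tau)}\Big[\rho\,e^{-\lambda\tau-\mu t}G(A(0,t))\notag\\
&+s\int_0^\tau e^{-\lambda(\tau-t')-\mu(t-t')}\,G'(A)B\,dt'\Big],
\label{eq:P}\\
Q={}&s\int_\tau^t e^{-\lambda(t'-\tau)-(2\alpha+\mu)(t-t')}\notag\\
&\qquad\times\big[\lambda G(A)+G'(A)B\big]\,dt'.
\label{eq:Q}
\end{align}
The weight of $\{\sigma_k(t)=S\}$ is $se^{-\lambda(t-\tau)}G(\theta(t))$. With $\delta=\alpha-\beta$, differentiating the weights gives
\begin{align}
\partial_tA&=-\beta\big[A-se^{-\lambda(t-\tau)}G(\theta(t))\big]-\delta(P+Q),
\label{eq:A}\\
\partial_tB&=-\beta B-\delta\lambda P.
\label{eq:B}
\end{align}
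Finally,
\begin{equation}
B(t,t)=\lambda P(t,t)=-\dot\theta(t),\qquad S=sG_0(\theta),
\label{eq:diag}
\end{equation}
with $\theta(0)=1$.

\subsection{Absence of a finite closure}

A function is \emph{hypertranscendental} if it satisfies no equation $\mathcal P(y,\dot y,\dots,y^{(k)})=0$, with $\mathcal P$ a nonzero complex polynomial, on any interval $[0,T]$.

Such a function cannot be the output of a finite ODE system built from rational operations, roots, exponentials and logarithms that are analytic along the solution for $t>0$. Indeed, the variables of such a system, together with $t$ and its finitely many intermediate expressions, generate a field of finite transcendence degree that is stable under $d/dt$. On regular and Erd\H os--R\'enyi graphs, this class of systems includes the usual pair, edge-based and effective-degree equations, truncated at any finite order.

Put $\omega=2\alpha+\mu$ if $\beta=0$, and $\omega=2\alpha+\mu+(d-2)\beta$ on a $d$-regular graph.

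\begin{theorem}
\label{th:rumor}
Fix $\alpha,\beta,\mu$ and a degree law as above.

(a) Suppose that $\alpha\neq\beta$, and that either $\beta=0$ or the graph is $d$-regular with $d\geq3$. Then $S(t)$ is hypertranscendental for almost every $(s,\rho)$, for all $\lambda>0$ outside a countable set. This set does not meet the interval $(\beta,\beta+\omega)$.

(b) Suppose that $\alpha>\beta=0$, that the degrees are bounded, and that there are no initial stiflers, so $s=1-\rho$. Then $S(t)$ is hypertranscendental for almost every $(\lambda,\rho)$.

(c) Suppose that $\alpha=\beta$ and that the degrees are bounded. Then $S(t)$ is given by a finite polynomial ODE system, for all parameter values.
\end{theorem}

When $\beta=0$, initial stiflers act as removed nodes. Part (a) thus also covers Erd\H os--R\'enyi graphs with no initial stiflers, for almost every mean degree and seed density.

Parts (a) and (b) are proved in Appendices~\ref{app:exp} and \ref{app:rumor}. An equation for $S(t)$ would give one for the linear response to a small density of seeds. We expand this response in $\eta=\delta\lambda s$, and show that it is a sum of exponentials whose rates include
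\begin{equation}
r_j=2\alpha-\lambda-\beta-j\omega+v_j\eta^j+\cdots,\qquad v_j\neq0,
\end{equation}
for every $j\geq2$. The rates form a ladder whose $j$th rung is displaced at order exactly $j$. They therefore span an infinite-dimensional space over $\mathbb Q$, which an algebraic differential equation does not allow.

Part (c) is elementary. For $\delta=0$, put $\Phi(t)=\int_0^te^{(\beta-\lambda)t'}G(\theta(t'))\,dt'$. Then \eqref{eq:A} and \eqref{eq:B} give
\begin{align}
A&=e^{-\beta(t-\tau)}\theta(\tau)+\beta se^{\lambda\tau-\beta t}[\Phi(t)-\Phi(\tau)],\notag\\
B&=-e^{-\beta(t-\tau)}\dot\theta(\tau).
\end{align}
As $G$ is a polynomial, the integrand of $P(t,t)$ in \eqref{eq:P} is a finite sum of products of a function of $t$ and a function of $t'$. Take as variables $\theta$, $\Phi$, the exponentials, and the integrals of these functions of $t'$. Equation~\eqref{eq:diag} expresses $\dot\theta$ as a polynomial in them, and the system closes.

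\section{Conclusion}

For pairwise models with independently varying rates, the existence of small exact equations on trees of bounded degree is decided by a finite test on the reactions. They exist unless a future influence can travel along an arbitrarily long chain of nodes that have changed state and have interacted in the past. When they do not exist, the worst-case dimension is exponential, as for the master equation. Trajectory-based DMP equations then owe their polynomial cost to the memory they keep. For rumor spreading with unequal stifling rates, the obstruction is already present in a single density curve on a random regular graph, for almost all parameters.

The lower bound of Theorem~\ref{th:main} uses rates that vary independently, and Theorem~\ref{th:rumor}(c) shows that a relation between rates can restore closure. A classification of all models at constant and uniform rates remains open. Our results concern exact equations in continuous time. They do not limit the accuracy of approximate closures, nor do they determine the best power of $t$ for equations with memory.

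\onecolumngrid
\appendix

\section{Proof of Lemma~\ref{lem:node}}
\label{app:node}

We drop the node index, and write $(f,u,v)$ for the link and $\Lambda=\{a:a\preceq a_f\}$. No transition enters $\Lambda$ from outside. Taking the $\Lambda\times\Lambda$ block therefore respects products of the operators considered, and we work with these blocks. An operator is visible when its block is not diagonal. We have $|\Lambda|\geq2$, because $a_f$ is enterable. The blocks of $U$ and $V$ are rank-one idempotents, and $\langle u|\psi\rangle=1$.

For distinct $a,b,c$ we have $[J_{bc},J_{ab}]=J_{ac}-J_{ab}$. By induction along a simple path, $J_{ac}\in\mathfrak g$ whenever $a\preceq c$ and $a\neq c$.

If $T$ is diagonal, the $(b,a)$ entry of $[T,J_{ab}]$ is $T_{bb}-T_{aa}$. The set $\Lambda$ is connected by transitions. Hence a $\mathfrak g$-stable space that contains a non-scalar block also contains a visible operator. This proves the first assertion.

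Let $\mathcal G$ be the connected group generated by $\exp\mathfrak g$. The space $\mathcal U$ is spanned by the idempotents $\gamma U\gamma^{-1}$ with $\gamma\in\mathcal G$. The span of $[\mathcal U,\mathcal V]$ is $\mathfrak g$-stable, and its blocks are traceless. For the second assertion it is thus enough to show that these blocks are not all zero.

Suppose that they are all zero. This assumption is symmetric in $U$ and $V$, so we may take $u\preceq v$. Every $\gamma U\gamma^{-1}$ commutes with $V$. Two commuting rank-one idempotents are equal or have product zero, according as the trace of their product is $1$ or $0$. Since $\mathcal G$ is connected, the same alternative holds for all $\gamma$.

If the product is always zero, then $\bra v\gamma\ket\psi=0$ for all $\gamma$. Hence $\langle v|\psi\rangle=0$, and $\bra vJ\ket\psi=0$ for all $J\in\mathfrak g$. The first identity is false if $u=v$. The second is false for $J=J_{uv}$ if $u\neq v$.

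If the idempotents are always equal, then $U$ commutes with $\mathfrak g$. So $\bra u$ is a left eigenvector, and $\ket\psi$ a right eigenvector, of every $J\in\mathfrak g$. Since $\bra uJ_{au}=\bra a$, the state $u$ is not enterable, and in particular $u\neq a_f$. Now $J_{ua_f}\ket\psi=\ket{a_f}-\ket u$ forces $\ket\psi=\ket u-\ket{a_f}$. Then $J_{a_fb_f}\ket\psi=\ket{a_f}-\ket{b_f}$, where the last term is dropped if $b_f\notin\Lambda$. This vector is proportional to $\ket\psi$ only if $b_f=u$. That would make $u$ enterable, a contradiction.

\section{Exponents of solutions of algebraic differential equations}
\label{app:exp}

Let $\mathbb K$ be the field of complex Puiseux series in $\eta$, which is algebraically closed. We consider exponents $r=r_*+r'$, where $r_*$ is real and $r'\in\mathbb K$ is zero or has positive valuation. Order them by $r_*$, and break ties by any total order on the $r'$ that is compatible with addition.

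Let $\mathcal R$ be the ring of formal sums $\sum_rp_r(t)e^{rt}$, with $p_r\in\mathbb K[t]$, in which only finitely many exponents have $r_*$ above any given bound. Order the monomials $t^ne^{rt}$ first by $r$ and then by $n$. The following is a variant of Ostrowski's theorem \cite{Ostrowski}.

\begin{lemma}
\label{lem:exp}
If $\varphi\in\mathcal R$ satisfies a nonzero polynomial differential equation with coefficients in $\mathbb K$, then its exponents span a finite-dimensional space over $\mathbb Q$.
\end{lemma}

\emph{Proof.} Take an equation $\mathcal P(\varphi,\dots,\varphi^{(k)})=0$ of minimal total degree. The partial derivatives $a_l=\partial\mathcal P/\partial\varphi^{(l)}$, evaluated at $\varphi$, are then not all zero.

For a $\mathbb Q$-linear map $\chi:\mathbb K\to\mathbb Q$, define $\partial_\chi(p\,e^{rt})=\chi(r)\,p\,e^{rt}$. This is a $\mathbb K$-linear derivation of $\mathcal R$ that commutes with $d/dt$. Hence $h=\partial_\chi\varphi$ solves $\sum_la_lh^{(l)}=0$.

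Let $c_l$ be the coefficient in $a_l$ of the largest monomial that occurs in any of $a_0,\dots,a_k$. If $h\neq0$ has largest exponent $r$, the leading term of this linear equation gives $\sum_lc_lr^l=0$. At most $k$ values of $r$ are possible, independently of $\chi$.

List the exponents of $\varphi$ in decreasing order. If an exponent $r$ is not in the $\mathbb Q$-span of the earlier ones, choose $\chi$ vanishing on the earlier ones, with $\chi(r)=1$. Then $r$ is the largest exponent of $\partial_\chi\varphi$. There are thus at most $k$ such exponents, and they span all the others. $\square$

\section{Proof of Theorem~\ref{th:rumor}(a) and (b)}
\label{app:rumor}

In both parts $\omega>0$, and we choose the unit of time so that $\omega=1$. Then $\delta\neq0$ and $\delta\leq1/2$. Put $\nu=\lambda-\beta$ and $\eta=\delta\lambda s$.

\subsection*{1. Reduction to the linear response}

Let $\Bbbk$ be the countable field generated over $\mathbb Q$ by $\alpha,\beta,\mu$ and the moments of the degree law. The function $G$ is analytic near $1$. Picard iteration of the integral form of \eqref{eq:P}--\eqref{eq:diag} shows that the solution is unique and analytic near $\tau=t=0$, with Taylor coefficients in $\Bbbk[\lambda,s,\rho]$. Define $\varphi$ by $P(t,t)=\rho\varphi(t)+O(\rho^2)$. Then
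\begin{equation}
\dot S=-\rho\,s\lambda G_0'(1)\,[\varphi(t)+O(\rho)].
\label{eq:Sphi}
\end{equation}

For (a), let $\lambda$ lie in $(\beta,\beta+1)$ or be transcendental over $\Bbbk$, and let $s,\rho$ be algebraically independent over $\Bbbk(\lambda)$. For (b), let $\lambda,\rho$ be algebraically independent over $\Bbbk$. These conditions exclude only a countable set of $\lambda$ and null sets of the stated pairs.

Suppose that $S$ satisfies an algebraic differential equation. Then so does the Taylor series of $\dot S$, and hence that of the bracket in \eqref{eq:Sphi}. Such an equation is a linear relation between finitely many monomials in the derivatives. Its coefficients can therefore be taken in the field generated by the Taylor coefficients. By algebraic independence, it remains an identity when the independent parameters are regarded as indeterminates.

Clear denominators, divide by the largest common power of $\rho$, and set $\rho=0$. This gives a nonzero equation for $\varphi$. In (a), if $\lambda$ is transcendental, specialize it in the same way to $\beta+1/2$. We obtain a nonzero equation for $\varphi$, with coefficients polynomial in an indeterminate $\eta$, in one of two regimes:
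\begin{itemize}
\item[(I)] $\nu\in(0,1)$ is fixed and $s=\eta/(\delta\lambda)$;
\item[(II)] $\beta=0$, $s=1$, $\lambda=\nu=\eta/\delta$, and $G$ is a polynomial.
\end{itemize}
We show that no such equation exists. Write $\nu_0\in[0,1)$ for the value of $\nu$ at $\eta=0$.

\subsection*{2. Equations for the linear response}

Let $x=t-\tau$, and write
\begin{equation}
A=e^{-\beta x}u(x)+O(\rho),\qquad B=\rho\lambda e^{-\beta x}y(\tau,x)+O(\rho^2),\qquad P=\rho e^{-\beta x}p(\tau,x)+O(\rho^2).
\end{equation}
At $\rho=0$ we have $\theta=1$ and $B=P=0$. Equations \eqref{eq:Q} and \eqref{eq:A} then give
\begin{equation}
(\partial_x+\lambda)(\partial_x+\beta)A=-\eta e^{-(2\alpha+\mu)x}G(A).
\end{equation}
Since either $\beta=0$ or $G(z)=z^{d-1}$, this equation and the first order of \eqref{eq:P}, \eqref{eq:B} and \eqref{eq:diag} become
\begin{align}
&u''+\nu u'=-\eta e^{-x}G(u), &&u(0)=1,\quad u'(0)=\beta s,\label{eq:u}\\
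&(\partial_\tau-\partial_x)p=(2\alpha-\lambda-\beta)p+\lambda s\,e^{-x}G'(u)\,y, &&p(0,x)=e^{-x}G(u),\\
&\partial_xy=-\delta p, &&y(\tau,0)=p(\tau,0)=\varphi(\tau).
\end{align}

The coupling $\lambda s$ is of order $\eta$. Integrating along characteristics, we see that at each order in $\eta$ the functions $u,p,y$ are exponential polynomials with real exponents. We can thus take Laplace transforms in $\tau$ order by order, and they are rational in the conjugate variable $r$. With $Y=\lambda s\,\hat y$ and $\kappa=r+\lambda+\beta-2\alpha$, we find
\begin{equation}
Y''-\kappa Y'=\eta e^{-x}\big[G(u)+G'(u)Y\big],\qquad \ell(Y):=\delta Y(0)+Y'(0)=0,\qquad Y(0)=\lambda s\,\hat\varphi .
\label{eq:Y}
\end{equation}
This problem has at most one solution whose coefficients in $\eta$ are exponential polynomials in $x$ with coefficients rational in $r$. Indeed, the lowest-order term of the difference of two solutions is constant in $x$, and the boundary condition makes it zero.

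\subsection*{3. Solution in powers of $\eta$}

Put $\xi=e^{-x}$, $\zeta=e^{-\nu x}$ and $X=-\eta\xi$. The operator $\cD=-d/dx$ multiplies $X^m\zeta^n$ by $\gamma_{mn}=m+n\nu$. Equation \eqref{eq:u} is solved by $u=w+q(\zeta-1)+h$, where $h$ contains only terms with $m\geq1$, and
\begin{equation}
h=[\cD(\cD-\nu)]^{-1}XG(u),\qquad w=1-h|_1,\qquad q=\frac s\nu\Big\{\delta\lambda\big[(\cD-\nu)^{-1}\xi G(u)\big]\big|_1-\beta\Big\}.
\end{equation}
Here $|_1$ means evaluation at $\xi=\zeta=1$. The inverses exist because $\nu_0<1$.

These equations determine $h,w,q$ order by order in $\eta$. In regime (I), the right side for $q$ carries the factor $s=O(\eta)$. In regime (II), its prefactor is $\delta$, and at leading order it involves $u$ only at $\zeta=1$, where $q$ drops out.

Thus $u$ is a series in $X$ and $\zeta$ with coefficients in $\mathbb R[[\eta]]$. In regime (I) we have $q=O(\eta)$, so the coefficient of $X^m\zeta^n$ is $O(\eta^n)$. In regime (II) we have $q=\delta+O(\eta)$, and for each $m$ only finitely many $n$ occur.

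Let $\bar u(X)=\sum_m\bar u_mX^m$ be the part of $u$ with $n=0$, its coefficients being taken at $\eta=0$. Then
\begin{equation}
\bar u_0=1\ \text{in (I)},\qquad \bar u_0=1-\delta>0\ \text{in (II)},\qquad m(m-\nu_0)\bar u_m=[X^{m-1}]\,G(\bar u)\quad(m\geq1).
\end{equation}
It follows that $G(\bar u)$ and $G'(\bar u)$ have non-negative coefficients and positive constant terms.

Next define $Y_0=1+O(X)$ and $Y_1=O(X)$ by
\begin{equation}
\cD(\cD+\kappa)Y_0=-XG'(u)Y_0,\qquad \cD(\cD+\kappa)Y_1=-X\big[G(u)+G'(u)Y_1\big].
\label{eq:rec}
\end{equation}
The solution of \eqref{eq:Y} is
\begin{equation}
Y=Y_1-\frac{\ell(Y_1)}{\ell(Y_0)}\,Y_0,\qquad\text{where }\ \ell(Y_0)=\delta+O(\eta).
\label{eq:sol}
\end{equation}
By \eqref{eq:rec}, the coefficient of $X^m\zeta^n$ in $Y_0$ or $Y_1$ is a finite sum over chains of indices ending at $(m,n)$. Along a chain the first index strictly increases and the second does not decrease. Each index $(m',n')$ of the chain contributes a denominator $\gamma_{m'n'}(\gamma_{m'n'}+\kappa)$. The numbers $m'+n'\nu_0$ strictly increase along the chain. So at most one of these denominators vanishes at a given real $\kappa$ when $\eta=0$.

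\subsection*{4. The response is a sum of exponentials}

Fix a real $r_*$ and put $z=r-r_*$. Only finitely many of the factors $\gamma_{mn}+\kappa$ that occur vanish at $z=\eta=0$. After multiplication by their product, each of $Y_0(0)$, $Y_1(0)$, $\ell(Y_0)$ and $\ell(Y_1)$ lies in $\mathbb R[[z,\eta]]$. Moreover $Y_1=O(\eta)$. By \eqref{eq:sol}, $\hat\varphi$ is therefore a quotient of two elements of $\mathbb R[[z,\eta]]$, whose denominator does not vanish identically at $\eta=0$. The Weierstrass preparation and division theorems give
\begin{equation}
\hat\varphi=\frac{\mathcal N(z)}{\mathcal W(z)}+\text{an element of }\mathbb R[[z,\eta]].
\label{eq:weier}
\end{equation}
Here $\mathcal W$ is a monic polynomial over $\mathbb R[[\eta]]$ that reduces to a power of $z$ at $\eta=0$, and $\mathcal N$ is a polynomial of smaller degree.

At each order in $\eta$, the first term of \eqref{eq:weier} is the polar part of $\hat\varphi$ at $r_*$. Its inverse Laplace transform is a finite sum $\sum p_r(t)e^{rt}$, where $r-r_*$ runs over the poles of $\mathcal N/\mathcal W$ in $\mathbb K$. These poles are zero or have positive valuation. A polar part occurs only when $\kappa=-(m+n\nu_0)$ at $z=\eta=0$, for some $m\geq1$ and $n\geq0$. Summing over $r_*$ thus represents $\varphi$ as an element of $\mathcal R$.

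The differential equation for $\varphi$ also holds in $\mathcal R$. To see this, separate it, order by order in $\eta$, according to the real exponentials $e^{r_*t}$. Each component is a finite sum of products of the sums just obtained. It is thus an exponential polynomial over $\mathbb K$ whose Taylor series vanishes, and so it is zero.

\subsection*{5. Location of the exponents}

Fix an integer $j\geq2$ and substitute $\kappa=-j+\eta^jv$, where $v$ is a new variable. We compute $Y_0$ and $Y_1$ modulo $\eta$, with $\xi$ and $\zeta$ held fixed. A term $X^m\zeta^n$ with $m\geq1$ carries the factor $\eta^m$. It can survive only if its chain contains an index with $m'+n'\nu_0=j$.

In regime (I), that index produces the denominator $\eta^jv$, while the numerator is $O(\eta^{m+n})$. We have $m+n\geq m'+n'\geq j$. Since $\nu<1$, equality holds throughout only for $(m,n)=(m',n')=(j,0)$.

In regime (II), we have $m\geq m'=j$. The denominator has order $\eta$ if $n'\geq1$, and order $\eta^j$ if $n'=0$. Again only $(m,n)=(m',n')=(j,0)$ survives.

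Chains ending at $(j,0)$ have second index zero throughout. Define polynomials $\bar Y_0=1+O(X)$ and $\bar Y_1=O(X)$, of degree less than $j$, by
\begin{equation}
m(j-m)[X^m]\bar Y_0=[X^{m-1}]\,G'(\bar u)\bar Y_0,\qquad m(j-m)[X^m]\bar Y_1=[X^{m-1}]\big(G(\bar u)+G'(\bar u)\bar Y_1\big)
\end{equation}
for $1\leq m<j$. All the coefficients so defined are positive, by induction. Hence
\begin{equation}
c_j=[X^{j-1}]\,G'(\bar u)\bar Y_0>0,\qquad d_j=[X^{j-1}]\big(G(\bar u)+G'(\bar u)\bar Y_1\big)>0.
\end{equation}
With $\epsilon=(-1)^{j+1}/(jv)$, Eq.~\eqref{eq:rec} gives $Y_0\equiv1+c_j\epsilon\,\xi^j$ and $Y_1\equiv d_j\epsilon\,\xi^j$ modulo $\eta$. Since $\ell(1)=\delta$ and $\ell(\xi^j)=\delta-j$, Eq.~\eqref{eq:sol} yields
\begin{equation}
\lambda s\,\hat\varphi=Y(0)\equiv\frac{j\,d_j}{(-1)^{j+1}\delta jv+(\delta-j)c_j}\pmod\eta .
\end{equation}
The right side has a pole at
\begin{equation}
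v_j=(-1)^{j+1}\frac{(j-\delta)c_j}{\delta j}\neq0 .
\end{equation}

The regular term in \eqref{eq:weier} cannot produce this pole. Write $\mathcal N/\mathcal W$ in lowest terms and factor it over $\mathbb K$. After the substitution and normalization by a power of $\eta$, each linear factor reduces either to a constant or to a linear function of $v$. One factor of the denominator must therefore reduce to a multiple of $v-v_j$. This means that $\varphi$ has an exponent
\begin{equation}
r_j=2\alpha-\lambda-\beta-j+v_j\eta^j+\text{terms of higher order}.
\end{equation}

The elements $r_j+j+\lambda+\beta-2\alpha$, for $j\geq2$, have distinct valuations and so are linearly independent over $\mathbb Q$. They lie in the span of the exponents of $\varphi$ and of the two elements $1$ and $\lambda+\beta-2\alpha$. The exponents of $\varphi$ thus span an infinite-dimensional space. This contradicts Lemma~\ref{lem:exp} and completes the proof.

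\end{document}
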